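# The Cost of Not Sphering: Nearly Tight Bounds for a Hebbian Neuron in Gaussian Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyvärinen and Oja showed that a single neuron can learn an independent component from non-sphered data. We ask how fast any rule of their type can do so. The data are i.i.d. mixtures of $n-1$ Gaussian components and one component with zero skewness, non-zero kurtosis and exponentially bounded tails. The covariance matrix has condition number at most $\kappa$. First, we consider every Hebbian-like rule whose coefficients depend on the current sample only through the output of the neuron. If $\log\kappa$ is at most a small power of $n$, there is a mixture on which all such rules need $n^3\kappa$ samples from a random start, up to logarithmic factors. This holds for any non-linearity, learning rate sequence and forgetting term, even if they are chosen with knowledge of the mixing matrix. Next, we give a rule that attains the bound, up to logarithmic factors, for every mixing matrix. It uses the kurtosis and bounds on the covariance eigenvalues. In this model, omitting sphering thus costs a factor $\kappa$ in the worst case, up to logarithmic factors.

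## 1 Introduction

In Independent Component Analysis (ICA) (Comon, 1994), the observed vector is

$$\mathbf x=\mathbf A\mathbf s, \tag{1}$$

where $\mathbf s$ has independent components and the *mixing matrix* $\mathbf A$ is unknown. A neuron with weight vector $\mathbf w$ separates a component when its output $\mathbf w^T\mathbf x$ is proportional to that component.

Hyvärinen and Oja (1996) gave Hebbian-like learning rules for one such neuron, both for sphered and for raw data. They remarked that sphering makes learning much faster, but gave no rates. Sphering requires a whole matrix of additional weights, and the biological plausibility of accurate sphering has been questioned (Cox and Adams, 2010). One would therefore like to obtain the same speed by a better choice of non-linearity, forgetting term or learning rate. We determine how much such choices can achieve.

For *sphered data*, much is known. Using diffusion approximations, Rattray (2002) and Basalyga and Rattray (2003) found that the Hebbian rule needs of the order of $n^3$ samples for a symmetric source. Rigorous bounds of this order, for a fixed contrast function and a small constant learning rate, are due to Ben Arous et al. (2021) and, for ICA, to Ricci et al. (2025). Other kinds of algorithms need only about $n^2$ samples (Auddy and Yuan, 2023; Ricci et al., 2025).

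For *ill-conditioned data*, optimization theory suggests that large gains might be possible. Occasional long steps make the complexity of gradient descent sublinear in the condition number (Altschuler and Parrilo, 2023). If the eigenvalues form a few clusters, such steps make it polylogarithmic, even with stochastic gradients (Kelner et al., 2022). Additional weight vectors also give acceleration (Jain et al., 2018). The memory-based lower bounds of Sharan et al. (2019) and OpenAI (2026) concern regression with isotropic inputs, and do not address conditioning. We know of no earlier lower bound for one-unit ICA on raw data.

We prove that, for one source in Gaussian interference, the costs of dimension and of conditioning *multiply*. Up to logarithmic factors, $n^3\kappa$ samples are necessary for every one-unit Hebbian-like rule, and sufficient for a suitable one. For $\kappa=1$, this extends the known $n^3$ barrier to arbitrary non-linearities and step sizes that may adapt to the entire past.

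The lower bound uses an exponential drift argument (Hajek, 1982). Spectra spread over all dyadic scales, and logarithmic potentials, occur in lower bounds for polynomial iterations (Musco et al., 2018; Kelner et al., 2022). The new ingredient is a potential in which the linear part of every Hebbian update cancels, leaving only the weak non-Gaussian signal and the sampling noise.

Section 2 defines the data and the class of rules. Section 3 gives the lower bound, Section 4 the matching rule, and Section 5 the conclusions. The proofs are in the appendices.

## 2 One-Unit Rules for Raw Data

### 2.1 The data model

Let $\mathbf A$ be an invertible $n\times n$ matrix, $n\ge2$, and let $\mathbf s=(s_0,\dots,s_{n-1})^T$ have independent components of zero mean and unit variance. The *interferers* $s_1,\dots,s_{n-1}$ are Gaussian. The *target* $s_0$ has a fixed distribution such that

$$E\{s_0^3\}=0,\qquad \text{kurt}(s_0)=E\{s_0^4\}-3\ne0,\qquad E\{e^{c|s_0|}\}<\infty\ \text{ for some }c>0. \tag{2}$$

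Binary, uniform and Laplace sources are examples. The samples $\mathbf x(t)=\mathbf A\mathbf s(t)$ are i.i.d., with covariance matrix $\mathbf C=\mathbf A\mathbf A^T$.

Put $\mathbf z=\mathbf A^T\mathbf w$. We measure separation by the correlation between the output and the target,

$$\rho(\mathbf w)=z_0/\|\mathbf z\|.$$

Perfect separation means $\rho^2=1$. On sphered data, a random weight vector has $\rho^2$ of order $1/n$.

### 2.2 Hebbian-like rules

By a *one-unit rule* we mean a recursion

$$\mathbf w(t+1)=\alpha(t)\mathbf w(t)+\beta(t)\mathbf x(t),\qquad y(t)=\mathbf w(t)^T\mathbf x(t). \tag{3}$$

The scalars $\alpha(t)$ and $\beta(t)$ are not both zero. They may be any measurable functions of the current output $y(t)$, the initial value, all earlier samples, and random numbers independent of the data.

The class contains all the one-unit rules of Hyvärinen and Oja (1996, Sections 3 and 4), including the one that uses $\mathbf w^T\mathbf C\mathbf w$. It also contains their two-unit rules, whose second unit only collects statistics of past outputs. Any number of such auxiliary units is allowed. The one restriction is that the coefficients see the *current* sample only through $y(t)$.

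## 3 A Lower Bound for All One-Unit Rules

### 3.1 Introduction

We begin with a heuristic explanation. Suppose that the output has unit variance, the target has power $\lambda$, and about $n$ interferers have power $\Lambda\gg\lambda$. Let $\beta$ have typical size $b$ and linear part $-\eta y$.

Each update adds about $nb^2\Lambda^2$ to the output variance due to the strong interferers. The linear part removes this variance at rate $\eta\Lambda$, so we need $\eta\gtrsim nb^2\Lambda$. The same linear part suppresses the target, relative to still weaker interferers, at rate $\eta\lambda$. The non-linear part amplifies the target only at rate $b\lambda\rho^2\approx b\lambda/n$. Progress therefore requires $b\lesssim1/(n^2\Lambda)$, and its rate is at most of order $\lambda/(n^3\Lambda)$.

This reasoning ignores long steps. To defeat them, we place interferers at every intermediate scale.

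### 3.2 A Difficult Mixture

Given $\kappa\ge1$, let $L=\lfloor\log_2\kappa\rfloor+1$. Divide the interferers into $L$ groups, each with at least $m=\lfloor(n-1)/L\rfloor$ members. For $l=1,\dots,L$, define

$$\lambda_l=2^l,\qquad \pi_l=\frac{2^{-l}}{1-2^{-L}},\qquad \lambda_0=\sum_{l=1}^L\pi_l\lambda_l. \tag{4}$$

Let $\mathbf A$ be any matrix with orthogonal columns whose squared lengths are $\lambda_0$ for the target and $\lambda_l$ for the members of group $l$. The $\pi_l$ sum to one, so $2\le\lambda_0\le2^L$. Hence $\mathbf C$ has condition number $2^{L-1}\le\kappa$.

### 3.3 The General Bound

The following theorem is proven in Appendix A.

**Theorem 1** *For each distribution satisfying (2), there is a constant $K$ with the following property. Put $h=K\log(2n\kappa)$, and assume that*

*1) $n\ge h^{10}$;*

*2) the data follow Section 2.1, with the mixing matrix of Section 3.2;*

*3) the direction of $\mathbf w(0)$ is uniformly distributed and independent of the data.*

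*Then for every one-unit rule (3), with probability at least $1-1/(n\kappa)$,*

$$\rho(\mathbf w(t))^2\le\frac{h^7}{n}\qquad\text{for all }t\le\frac{n^3\kappa}{h^{25}}. \tag{5}$$

*The rule may depend on $\mathbf A$ and on the distribution of $s_0$.*

Since the rule may know $\mathbf A$, it may know its exact current error. It may wait for a favourable fluctuation, take steps of any size and sign, or restart from the current sample by choosing $\alpha=0$.

**Example 1.** Condition 1) permits $\kappa=\exp(cn^{1/10})$ for a small constant $c$. Every one-unit rule then needs stretched-exponentially many samples merely to obtain a non-vanishing correlation.

**Example 2.** The interferers need not be exactly Gaussian. Draw each of their values, with probability $(n\kappa)^{-5}$, from a standardized distribution whose kurtosis has the sign opposite to that of $s_0$. All components then have non-zero kurtosis, and $s_0$ is the only one of its sign. With probability at least $1-1/(n\kappa)$, no such draw occurs before the time in (5). Thus (5) holds with probability at least $1-2/(n\kappa)$.

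## 4 A One-Unit Rule That Attains the Bound

Now let $\mathbf A$ be arbitrary, except that the eigenvalues of $\mathbf C$ lie in a known interval, scaled to be $[1/\kappa,1]$. For an accuracy $\epsilon\in(0,1)$ and a large constant $K$, put

$$h=\left\lceil\frac{K\log(2n\kappa)}{\epsilon}\right\rceil,\quad \mu=\frac1{h^{70}n^3},\quad N=\left\lceil\frac{h\kappa}{\mu}\right\rceil,\quad N_0=\lceil h^{62}n^{8/3}\rceil,\quad U=n^{1/6}.$$

The rule has two stages, and $\alpha(t)=1$ in both.

### 4.1 Drawing a Sphered Initial Value

On raw data, a random weight vector responds mostly to the strong sources, and $\rho^2$ may be as small as $1/(n\kappa)$. We would prefer $\mathbf z$, rather than $\mathbf w$, to be isotropic. The neuron can arrange this by itself. Starting from any unit vector, it runs

$$\mathbf w(t+1)=\mathbf w(t)+\mu\left[\sqrt{N-t}-y(t)\right]\mathbf x(t),\qquad t=0,\dots,N-1. \tag{6}$$

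The first term injects noise of decreasing amplitude, and the second damps it. Weak directions retain the large early injections, while strong directions retain only the small late ones. With the square-root schedule, all directions of $\mathbf z$ end with comparable variances.

### 4.2 Learning with a Saturating Gain

The second stage consists of $hN$ updates, each of which uses two samples. The first sample only produces an output $y'$. The second sample $\mathbf x$, with output $y$, gives

$$\mathbf w\leftarrow\mathbf w+\mu\left[g\,\frac{y^3-3yy'^2}{\text{kurt}(s_0)}-y\right]\mathbf x. \tag{7}$$

The gain $g$ is reset before each round of $N_0$ updates. For this, the weights are frozen for $N_0$ samples, and the second and fourth sample moments $\hat m_2,\hat m_4$ of the output are computed. Then

$$\hat u=\left|\frac{\hat m_4-3\hat m_2^2}{\text{kurt}(s_0)}\right|^{1/4},\qquad g=\frac{h^6U^3}{\max(U,\hat u)^3}. \tag{8}$$

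The saturation stops the strong directions from running away before the weak ones have been learned. Besides $\mathbf w$, the rule stores a constant number of scalars.

### 4.3 Convergence

The following theorem is proven in Appendix B.

**Theorem 2** *For each distribution satisfying (2), there is a constant $K$ with the following property. Assume that the data follow Section 2.1 and that the eigenvalues of $\mathbf C$ lie in $[1/\kappa,1]$. Then the one-unit rule (6)–(8) uses at most $h^{73}n^3\kappa$ samples. With probability at least $1-\epsilon$, its final weight vector satisfies $\rho(\mathbf w)^2\ge1-\epsilon$.*

The two theorems quantify the benefit of sphering. By Chebyshev's inequality, the sample covariance of $\mathbf s$ from $O(n^2/\epsilon)$ samples is within $1/2$ of $\mathbf I$ in Frobenius norm, with probability at least $1-\epsilon$. Sphering $\mathbf x$ with the same samples then leaves a condition number of at most 3. Theorem 2 shows that about $n^3$ samples suffice after this step, whatever the original $\kappa$. Without it, Theorem 1 requires about $n^3\kappa$.

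## 5 Conclusions

For one non-skewed source in Gaussian interference, the worst-case sample complexity of one-unit Hebbian-like learning is $n^3\kappa$, up to logarithmic factors. This holds at fixed accuracy, as long as $\log\kappa$ is at most a small power of $n$. The results are asymptotic, and we have not optimized the powers of the logarithm.

The lower bound applies to any class of ICA models that contains our mixtures. The upper bound is proven only for Gaussian interferers.

Rules with further weight vectors, such as momentum terms or averaged weights, fall outside (3). So do rules whose coefficients use $\|\mathbf x(t)\|$. Some restriction of this kind is necessary: the smoothed gradients of Damian et al. (2023) depend on that norm, and they beat $n^3$ on sphered data (Ricci et al., 2025). The optimal dependence on $\kappa$ for a small Hebbian network of interacting neurons is not determined here.

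## A Appendix: Proof of Theorem 1

In both appendices, the constants $c_i$ and those implied by $O(\cdot)$ depend only on the distribution of $s_0$, and $K$ is taken large compared with them. Here we use

$$L\le2h/K,\qquad 2\le\lambda_0\le2L,\qquad 2^L>\kappa,\qquad m\ge n/h\ge h^9.$$

**The potential.** Put $\mathbf v=\mathbf A^{-1}\mathbf w$. One step of (3) becomes

$$\mathbf v'=\alpha\mathbf v+\beta\mathbf s.$$

Denote by $\mathbf v_l,\mathbf z_l,\mathbf s_l$ the blocks belonging to group $l$. Since $\mathbf z=\mathbf A^T\mathbf A\mathbf v$, we have $z_0=\lambda_0v_0$ and $\mathbf z_l=\lambda_l\mathbf v_l$. Define

$$V=\frac{v_0^2}{\prod_{l=1}^L\|\mathbf v_l\|^{2\pi_l}},\qquad V_*=\frac{16h^4}m.$$

The potential $V$ does not depend on the scale of $\mathbf v$. Since $\|\mathbf z\|\ge2\|\mathbf v_l\|$ for every $l$, we have $\rho^2\le L^2V$. Therefore

$$V\le eV_*\quad\Longrightarrow\quad\rho^2\le h^6/m\le h^7/n\le h^{-3}. \tag{9}$$

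It suffices to show that $V$ stays below $eV_*$.

Let $\zeta_l=\mathbf v_l^T\mathbf s_l/\|\mathbf v_l\|$, which is standard Gaussian given the past. Call a step *regular* if

$$|s_0|\le h,\quad |y|\le h\|\mathbf z\|,\quad\text{and}\quad|\zeta_l|\le h,\ \ \|\mathbf s_l\|^2\ge m/2\ \text{ for all }l.$$

By (2) and the Gaussian and chi-square tail bounds, a step is irregular with conditional probability at most $p=(2n\kappa)^{-10}$.

By hypothesis 3), we may take the coordinates of $\mathbf v(0)$ to be independent Gaussians with variances $1/\lambda_0$ and $1/\lambda_l$. The inequality of arithmetic and geometric means gives $\prod\lambda_l^{\pi_l}\le\lambda_0$. Hence $V(0)\le2h^2/m\le V_*$, except with probability at most $p$.

Put $q=h/4$ and $\delta=25h^{20}/(m^3\kappa)$. We shall prove that, whenever $V\le eV_*$,

$$E\{V'^q\,1_{\text{regular}}\mid\text{past}\}\le(e^{q\delta}+\sqrt p)\,V^q+eV_*^q. \tag{10}$$

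Condition on the past and on the random numbers of the rule. Then $\alpha$ and $\beta$ are functions of $y$.

**Large steps.** Suppose that $h^2|\beta|>|\alpha v_0|$ and that the step is regular. Then $|v_0'|\le2h^2|\beta|$. Considering the component orthogonal to $\mathbf v_l$ gives

$$\|\mathbf v_l'\|^2\ge\beta^2(\|\mathbf s_l\|^2-\zeta_l^2)\ge\beta^2m/4.$$

Hence $V'\le V_*$.

**Small steps.** In the remaining case $\alpha\ne0$. By rescaling, we may assume

$$\alpha=1,\qquad\|\mathbf z\|=1,\qquad|\beta|\le|v_0|/h^2.$$

If $v_0=0$, nothing moves, so let $v_0\ne0$. Put

$$b_l=\beta/\|\mathbf v_l\|,\qquad r_l=|b_l|\sqrt m,\qquad S=\{l:r_l\le1\}.$$

We claim that on a regular step

$$\log\frac{\|\mathbf v_l'\|^2}{\|\mathbf v_l\|^2}\ge2b_l\zeta_l1_{l\in S}+\frac16\log(1+r_l^2). \tag{11}$$

Indeed, the ratio is at least $1+a$, where $a=2b_l\zeta_l+r_l^2/2$ and $|2b_l\zeta_l|\le r_l/5$. If $r_l\le1$, then $a\ge-1/5$ and $|a|\le0.7r_l$, so

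$$\log(1+a)\ge a-\tfrac58a^2\ge2b_l\zeta_l+r_l^2/6.$$

If $r_l>1$, then $1+a\ge1+0.3r_l^2\ge(1+r_l^2)^{0.3}$. This proves (11). In particular, no block $\mathbf v_l$ vanishes after a regular step of either kind.

It follows that on a regular small step, $\log(V'/V)\le Y-D/6$, where

$$Y=\frac{2\beta s_0}{v_0}-2\sum_{l\in S}\pi_lb_l\zeta_l,\qquad D=\sum_{l=1}^L\pi_l\log(1+r_l^2).$$

On such a step, $|Y|\le2/h+2h/\sqrt m\le1/q$. Thus $V'^q\le eV_*^q$ if $V<V_*$. From now on, assume $V_*\le V\le eV_*$. Note that $S$ and $D$ are functions of $y$.

**The size of $Y$.** The function $a\mapsto\log(1+e^a)$ is convex. Together with $mV\ge h^4$ and $h^4\beta^2/v_0^2\le1$, this gives

$$D\ge\log\Big(1+\prod_lr_l^{2\pi_l}\Big)=\log\Big(1+\frac{mV\beta^2}{v_0^2}\Big)\ge\frac{h^4\beta^2}{2v_0^2}.$$

Also $\sum_{l\in S}\pi_lb_l^2\le2D/m$. On a regular step, we therefore have

$$Y^2\le8h^2\Big(\frac{\beta^2}{v_0^2}+\sum_{l\in S}\pi_lb_l^2\Big)\le\frac{32D}{h^2}. \tag{12}$$

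**The conditional mean of $Y$.** Let $|y|\le h$. The output is $\rho s_0$ plus an independent Gaussian variable of variance $1-\rho^2$. By Bayes' formula,

$$E\{s_0\mid y\}=F(\theta,\tau):=\frac{E\{s_0e^{\theta s_0-\tau s_0^2}\}}{E\{e^{\theta s_0-\tau s_0^2}\}},\qquad\theta=\frac{\rho y}{1-\rho^2},\quad\tau=\frac{\rho^2}{2(1-\rho^2)}.$$

By (9), $|\theta|\le2h^{-1/2}$. By (2), $F$ has bounded derivatives up to third order for small $|\theta|$ and $0\le\tau\le1$. At the origin,

$$F=0,\qquad F_\theta=1,\qquad F_{\theta\theta}=-F_\tau=E\{s_0^3\}=0.$$

Hence $F=\theta+O(|\theta|^3+|\theta|\tau+\tau^2)$. Define

$$\phi=\frac{E\{s_0\mid y\}}{\rho},\qquad\psi=\frac{y-\rho^2\phi}{1-\rho^2}.$$

Then $\phi=y+O(\rho^2h^3)$ and $\phi-\psi=(\phi-y)/(1-\rho^2)$. Consequently,

$$|\phi-\psi|\le c_1\rho^2h^3,\qquad|\phi|,|\psi|\le2h. \tag{13}$$

Gaussian regression gives $E\{\zeta_l\mid y,s_0\}=\lambda_l\|\mathbf v_l\|(y-\rho s_0)/(1-\rho^2)$. Thus $E\{\zeta_l\mid y\}=\lambda_l\|\mathbf v_l\|\psi$. Using $\rho=\lambda_0v_0$ and the definition of $\lambda_0$ in (4), we obtain the cancellation on which the proof rests:

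$$E\{Y\mid y\}=2\beta\Big(\lambda_0\phi-\psi\sum_{l\in S}\pi_l\lambda_l\Big)=2\beta\lambda_0(\phi-\psi)+2\beta\psi\sum_{l\notin S}\pi_l\lambda_l. \tag{14}$$

Put $r=|\beta|\sqrt m$. Since $\|\mathbf z_l\|\le1$, we have $r_l\ge2^lr$. By (9) and $|\beta|\le|v_0|/h^2$, we also have $r\le h$. There are two cases.

1. *Suppose $2^Lr>1$.* If $r\le1$, the first $l\ge1$ with $2^lr>1$ has $\pi_l\ge r/2$, so $D\ge(r/2)\log2$. If $r>1$, then $D\ge\log5$. In both situations $D\ge r/h$. The first expression in (14) and (13) give
$$|E\{Y\mid y\}|\le16Lh|\beta|\le rh^2/\sqrt m\le D/h.$$

2. *Suppose $2^Lr\le1$.* The term $l=L$ gives $D\ge2^Lr^2/2\ge\kappa r^2/2$. We have $|\beta|\lambda_l\le m^{-1/2}$ and $D\ge(\log2)\sum_{l\notin S}\pi_l$, so the last term of (14) is at most $D/h$. By (9) and (13), the other term satisfies
$$2|\beta|\lambda_0|\phi-\psi|\le|\beta|\rho^2h^4\le\frac{rh^{10}}{m^{3/2}}\le\frac{\kappa r^2}{100}+\delta\le\frac D{50}+\delta.$$

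In both cases,

$$E\{Y\mid y\}\le D/20+\delta. \tag{15}$$

**Proof of (10).** We use $e^a\le1+a+a^2$ for $|a|\le1$. For any $|y|\le h$ that produces a small step, (12) and (15) give

$$E\{(V'/V)^q1_{\text{regular}}\mid y\}\le e^{-qD/6}\Big(1+\frac{qD}{20}+q\delta+\frac{8qD}h\Big)+qE\{|Y|1_{\text{irregular}}\mid y\}.$$

The first term is at most $e^{q\delta}$. On every small step,

$$q|Y|\le\frac{|s_0|}{2h}+\frac{h}{2\sqrt m}\sum_l\pi_l|\zeta_l|,$$

and the right-hand side has second moment at most one. By the Cauchy–Schwarz inequality, the second term contributes at most $\sqrt p$ after integration over $y$. Large steps contribute at most $V_*^q$ to the left-hand side of (10). This proves (10).

**End of the proof.** Let $T=\lfloor n^3\kappa/h^{25}\rfloor$. Then $q\delta T\le1$ and $\sqrt p\,T\le1$, so $(e^{q\delta}+\sqrt p)^T\le e^2$.

Stop the process when $V$ first exceeds $eV_*$. Let $Z(t)$ be the stopped value of $V^q$, replaced by zero if $V(0)>V_*$ or if the stopped process has made an irregular step by time $t$. Iterating (10) gives

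$$E\{Z(T)\}\le e^2(1+eT)V_*^q.$$

By Markov's inequality, the probability that $V$ exceeds $eV_*$ by time $T$ is at most

$$e^2(1+eT)e^{-h/4}+(T+1)p\le1/(n\kappa).$$

With (9), this proves Theorem 1. ∎

## B Appendix: Proof of Theorem 2

Write $\|X\|_{L^p}=(E|X|^p)^{1/p}$. By (2), $\|\mathbf a^T\mathbf s\|_{L^p}=O(p\|\mathbf a\|)$ for every vector $\mathbf a$ and $p\ge2$. We use three classical inequalities.

- For martingale differences $d_j$ and $p\ge2$, we have $\|\sum d_j\|_{L^p}\le p\,(\sum\|d_j\|_{L^p}^2)^{1/2}$ (Burkholder, 1988).
- If $X=\sum a_jX_j$, where the $X_j$ are independent source values, then $\Pr(|X|>h\|\mathbf a\|)\le2e^{-c_2h}$ (Bernstein).
- For the same $X$, the distribution function of $X/\|\mathbf a\|$ is within $O(\max|a_j|/\|\mathbf a\|)$ of the Gaussian one (Berry–Esseen).

Let $\mathbf M=\mathbf A^T\mathbf A$, whose eigenvalues lie in $[1/\kappa,1]$. Put $\mathbf B=\mathbf I-\mu\mathbf M$, so that $\|\mathbf B^N\|\le e^{-h}$. Let $\mathbf e$ be the coordinate vector of the target. An update of $\mathbf w$ by $\beta\mathbf x$ changes $\mathbf z$ by $\beta\mathbf M\mathbf s$.

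**The first stage.** Rule (6) becomes

$$\mathbf z(t+1)=\mathbf B\mathbf z(t)+\mu\mathbf M\left[\sqrt{N-t}\,\mathbf s(t)-\big(y(t)\mathbf s(t)-\mathbf z(t)\big)\right].$$

Both terms in brackets are martingale differences. The second has conditional covariance at most $c_3\|\mathbf z(t)\|^2\mathbf I$.

Put $\gamma_j=\mu^2\,\text{tr}(\mathbf M^2\mathbf B^{2j-2})$ for $j\ge1$. Summing the geometric series gives $\sum\gamma_j\le n\mu$ and $\sum j\gamma_j\le n$. The quantity $f(t)=E\|\mathbf z(t)\|^2$ satisfies

$$f(t)\le1+\sum_{j=1}^t\gamma_j\left[2(N-t+j)+2c_3f(t-j)\right].$$

Since $16c_3n\mu\le1$, induction gives $f(t)\le8n(1+\mu(N-t))$.

Let $\mathbf z^\circ$ be the result of the first stage, and define

$$\bar{\mathbf z}=\sum_{j=1}^N\mu\sqrt j\,\mathbf B^{j-1}\mathbf M\mathbf s(N-j).$$

Then

$$E\|\mathbf z^\circ-\bar{\mathbf z}\|^2\le e^{-2h}+c_3\sum_{j=1}^N\gamma_jf(N-j)\le e^{-2h}+16c_3n^2\mu\le h^{-6}.$$

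For each eigenvalue $\lambda$ of $\mathbf M$, the covariance matrix of $\bar{\mathbf z}$ has the eigenvalue

$$\mu^2\lambda^2\sum_{j=1}^Nj(1-\mu\lambda)^{2j-2}\in[1/5,1].$$

Indeed, the infinite series equals $(2-\mu\lambda)^{-2}$, and $N\mu\lambda\ge h$. Moreover, each source value enters $\bar z_0$ with a coefficient of size at most $\sqrt\mu$.

Put $q_t=1-\mathbf e^T\mathbf B^t\mathbf e$, and note that $\|(\mathbf I-\mathbf B^t)\mathbf e\|^2\le q_t$. By the inequalities of Markov, Berry–Esseen and Bernstein, the following all hold with probability $1-O(1/h)$:

$$\|\mathbf z^\circ-\bar{\mathbf z}\|\le h^{-2},\quad\|\bar{\mathbf z}\|\le h\sqrt n,\quad|\bar z_0|\ge3/h,\quad|\mathbf e^T(\mathbf I-\mathbf B^t)\bar{\mathbf z}|\le h\sqrt{q_t}\ \ (t\le hN). \tag{16}$$

Replacing $\mathbf e$ by $-\mathbf e$ if necessary, we may assume $\mathbf e^T\bar{\mathbf z}\ge3/h$.

**The second stage.** Now let $t$ count the updates (7), so that $\mathbf z(0)=\mathbf z^\circ$. Put $u=\mathbf e^T\mathbf z$ and $R=h^6U^3=h^6\sqrt n$. Independence gives

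$$E\{\mathbf s(y^3-3yy'^2)\}=\text{kurt}(s_0)\,u^3\mathbf e.$$

Hence, with $d(t)=g(t)u(t)^3$ and martingale differences $\boldsymbol\nu(t)$,

$$\mathbf z(t+1)=\mathbf B\mathbf z(t)+\mu\mathbf M[d(t)\mathbf e+\boldsymbol\nu(t)].$$

We split the solution as $\mathbf z=\tilde{\mathbf z}+\boldsymbol\xi$, where

$$\tilde{\mathbf z}(t)=\mathbf B^t\mathbf z^\circ+\sum_{j=1}^t d(t-j)\,\mu\mathbf B^{j-1}\mathbf M\mathbf e,\qquad\boldsymbol\xi(t)=\sum_{j=1}^t\mu\mathbf B^{j-1}\mathbf M\boldsymbol\nu(t-j). \tag{17}$$

While $\|\mathbf z\|\le3R$, we have conditionally $\|\mathbf a^T\boldsymbol\nu\|_{L^h}=O(h^{10}R^3\|\mathbf a\|)$. Also $\sum_j\|\mu\mathbf M\mathbf B^{j-1}\mathbf a\|^2\le\mu\|\mathbf a\|^2$. Set $\boldsymbol\nu$ to zero from the first time that $\|\mathbf z\|>3R$. Burkholder's inequality then bounds the $L^h$ norm of each coordinate of $\boldsymbol\xi(t)$ by

$$O(h^{11}R^3\sqrt\mu)=O(h^{-6}).$$

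When $\|\mathbf z\|\le3R$, the same inequality bounds the $L^h$ errors of $\hat m_2$ and $\hat m_4$ by $O(h^3R^2/\sqrt{N_0})$ and $O(h^5R^4/\sqrt{N_0})$. The kurtosis of the output is $\text{kurt}(s_0)u^4$. It is therefore estimated with error $O(U^4/h^2)$, except with probability at most $2e^{-h}$.

By Markov's inequality and a union bound, with probability $1-O(1/h)$ we have

$$\max_i|\xi_i(t)|\le h^{-2},\qquad|\hat u^4-u^4|\le U^4/h. \tag{18}$$

The first bound holds up to and including the first time that $\|\mathbf z\|>3R$. The second holds at every measurement made before that time. The rest of the argument is deterministic, given (16) and (18).

**An invariant region.** We prove by induction that for all $t\le hN$,

$$\|\mathbf z(t)\|,\|\tilde{\mathbf z}(t)\|\le3R,\qquad u(t)\ge1/h,\qquad d(t)=(1+O(1/h))\,h^6\min(u(t),U)^3. \tag{19}$$

Assume this at all earlier times, so that $h^3/2\le d\le2R$ there. In an eigenbasis of $\mathbf M$, the weights $\mu\lambda(1-\mu\lambda)^{j-1}$ in (17) are non-negative and sum to at most one. Thus $\|\tilde{\mathbf z}(t)\|\le\|\mathbf z^\circ\|+2R$. With (16) and (18), this gives the two norm bounds.

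The numbers $\mu\mathbf e^T\mathbf B^{j-1}\mathbf M\mathbf e$, $j\le t$, are non-negative and sum to $q_t$. Therefore

$$u(t)\ge\frac3h-h\sqrt{q_t}+\frac{h^3q_t}2-\frac2{h^2}\ge\frac3h-\frac1{2h}-\frac2{h^2}\ge\frac1h.$$

Finally, $\tilde{\mathbf z}$ moves by at most $5\mu R$ per update. Since the last measurement, $u$ has thus changed by at most $5\mu RN_0+2h^{-2}\le U/h$. With (18), this gives

$$\max(U,\hat u)=(1+O(1/h))\max(U,u(t)).$$

The formula for $d(t)$ follows from (8), which completes the induction.

**Growth and convergence.** Suppose that $u\ge a$ from time $t_0$ on, where $1/h\le a\le U$. For $t\ge t_0+N$, equations (17)–(19) give

$$u(t)\ge(1-e^{-h})\,h^6a^3/2-3Re^{-h}-h^{-2}\ge2a.$$

Start from $a=1/h$. Since $\lceil\log_2(hU)\rceil\le h/2$, we obtain $u(t)\ge U$ for all $t\ge hN/2$. Hence $d(t)=(1+O(1/h))R$ during the last $N$ updates. Using the eigenbasis of $\mathbf M$ once more in (17), we get

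$$\|\mathbf z(hN)-R\mathbf e\|=O(R/h).$$

Thus $\rho^2=1-O(h^{-2})\ge1-\epsilon$. The total failure probability is $O(1/h)\le\epsilon$. The number of samples is at most $N+3hN+N_0\le h^{73}n^3\kappa$. This proves Theorem 2. ∎
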